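\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{Universality and factorially slow rates in two-component mixtures under L-moments constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study what happens to a semiparametric two-component mixture under L-moments constraints when the usual uniqueness and rank assumptions are removed. The L-moments of orders $2$ to $\ell$ of the unknown component are given, and the parametric component mixes $k$ known distributions with unknown weights. We prove that, for a suitable choice of these distributions, the constraints are equivalent to any prescribed polynomial system of degrees $2,\dots,\ell$ which has a positive solution and whose first equation has a positive definite quadratic part. With $k$ constraints, the largest number of regular decompositions of a mixture is then exactly $(k+1)!$. At a unique interior solution where the Jacobian loses one rank, and under a standard tail condition, the slowest local minimax rate is exactly $n^{-1/(2(k+1)!)}$. Ordinary moment constraints give one decomposition and $n^{-1/2}$. With only two constraints and $k$ large enough, the identified set can be homeomorphic to any nonempty real algebraic set, and deciding whether a decomposition exists is NP-hard. Finally, in one fixed model with a Gaussian component of unknown scale, every rate $n^{-1/(2\kappa)}$, $\kappa=1,2,\dots$, occurs as a local minimax rate.
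\end{abstract}

\section*{Introduction}
Suppose that we observe an i.i.d. sample of size $n$ from the cumulative distribution function (cdf)
\begin{equation}
\F_T(x)=\lambda\F_1(x|\theta)+(1-\lambda)\F_0(x),\qquad x\in\R,
\label{eqn:model}
\end{equation}
where the proportion $\lambda$, the parameter $\theta$ and the cdf $\F_0$ are unknown. Some information about $\F_0$ is needed in order to recover $(\lambda,\theta)$. \citet{Bordes} assume symmetry, \citet{Song} treat a Gaussian $\F_1$ of unknown scale, and \citet{PatraSen} estimate the identifiable part of $\lambda$ when $\F_1$ is known. \citet{AMB} impose moment constraints on $\F_0$. Building on \citet{BD}, \citet{AM} replaces moments by the L-moments of \citet{Hosking}, which are better suited to heavy tails. His estimator is asymptotically Gaussian when the constraint equations have a unique solution and their Jacobian has full rank. In his simulations it often outperforms the estimator based on moments.

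That paper leaves the solution set of the equations undescribed. It asks, in Example 3.1, what happens when there are fewer constraints than parameters, and states in Section 3.5 that uniqueness is then impossible. It gives no rate when the Jacobian is singular.

The general effect of a singular Jacobian is well understood. \citet{Rotnitzky} obtain rates $n^{-1/(2\kappa)}$ in parametric models whose information loses one rank. The case $\kappa=2$ of moment condition models is studied by \citet{DH} and \citet{Kruiniger}, and \citet{YangWu} relate minimax risks to orders of contact. In finite mixtures, \citet{HK} find the worst rate $n^{-1/(4k-2)}$ for $k$ components from a strongly identifiable one-parameter family, and \citet{HoNguyen} connect rates with particular polynomial systems. These works do not tell which singularities L-moments can produce. We know of no published lower bound for the present model.

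We show that L-moments produce every singularity that their degrees allow. Let $\F_1(\cdot|\theta)$ be a mixture of $k$ known distributions, so that there are $k$ parameters in all. Under moment constraints this is the easiest case, since the equations are linear. Under L-moments constraints of orders $2,\dots,\ell$, they define an ellipsoid and hypersurfaces of degrees at most $3,\dots,\ell$. Our main result, Theorem \ref{theo:real}, is the converse: any such system with a positive solution comes from a mixture. The true $\F_0$ may be fixed in advance, for instance Weibull or lognormal. The $k$ known distributions are constructed.

Exact worst cases follow. With $k$ constraints, a mixture can have $(k+1)!$ regular decompositions and no more. A unique interior solution at which the Jacobian loses one rank can have the local minimax rate $n^{-1/(2(k+1)!)}$ and, under the tail condition of \citet{AM}, no slower one. For three parameters and three constraints, the dimensions of his simulations, these values are $24$ and $n^{-1/48}$. On the same mixture, three ordinary moments give $n^{-1/2}$. The theorem also answers his question for these families. One constraint leaves part of an ellipsoid or a single point, whereas two constraints can leave a copy of any real algebraic set.

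Section \ref{sec:def} fixes the notation and links the equations to the rate. Section \ref{sec:real} states the main theorem. Section \ref{sec:cons} draws its consequences, and also treats a Gaussian component and the cost of computation. All proofs are in the Appendix.

\section{The constraint equations and the order of a solution}\label{sec:def}
\subsection{Definitions and first properties}
All distributions have a finite mean. A measure $P$ has cdf $\F$, with matching indices. Let $K_r(u)=\int_0^uL_{r-1}$, where $L_{r-1}$ is the shifted Legendre polynomial. For $r\ge2$, the polynomial $K_r$ has degree $r$ and vanishes at $0$ and $1$. In particular $K_2(u)=u^2-u$ and $K_3(u)=2u^3-3u^2+u$. The L-moment of order $r$ of $\F$ is $-\int K_r(\F(x))dx$, see \citet[Section 2]{BD}. Put $K=(K_2,\dots,K_\ell)^\top$.

We assume that $\F_0$ shares its L-moments of orders $2,\dots,\ell$ with a known cdf $\G$, and we put $m=\int K(\G(x))dx$. The parameter $\phi=(\lambda,\theta)$ ranges over an open subset of $(0,1)\times\R^{k-1}$. For a cdf $\F$, define
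\[
\F_0(x|\phi,\F)=\frac{\F(x)-\lambda\F_1(x|\theta)}{1-\lambda},\qquad
\Lambda(\phi,\F)=\int K\big(\F_0(x|\phi,\F)\big)dx-m .
\]
The coordinates of $\Lambda$ are $\Lambda_2,\dots,\Lambda_\ell$. We omit the argument $\F$ when it equals $\F_T$.

\begin{definition}
A solution is a zero of $\Lambda(\cdot,\F)$. It is admissible if $\F_0(\cdot|\phi,\F)$ is a cdf. The identified set $S(\F)$ is the set of admissible solutions. The corank of a solution is $k$ minus the rank of the Jacobian of $\Lambda$ there. A solution of corank zero is called regular.
\end{definition}

Thus $S(\F_T)$ lists the decompositions (\ref{eqn:model}) which respect the constraints, and $\F_T$ is identifiable when this set is a single point. Theorem 4.3 of \citet{AM} concerns regular solutions. His estimator with the $\chi^2$ divergence, over a compact set $\Phi$ of parameters, is
\begin{equation}
\hat\phi\in\argmin_{\phi\in\Phi}\ \Lambda(\phi,\F_n)^\top\Omega(\phi,\F_n)^{-1}\Lambda(\phi,\F_n),
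\label{eqn:est}
\end{equation}
where $\F_n$ is the empirical cdf and $\Omega(\phi,\F)=\int(KK^\top)(\F_0(x|\phi,\F))dx$. If (\ref{eqn:est}) is undefined, we let $\hat\phi$ be any point of $\Phi$.

\begin{definition}
Let $\phi^*$ be the only solution in one of its compact neighborhoods $U$. We say that it has order $\kappa$ if, as $\varepsilon\to0$,
\[
\omega(\varepsilon):=\max\{\|\phi-\phi^*\|:\phi\in U,\ \|\Lambda(\phi)\|\le\varepsilon\}\asymp\varepsilon^{1/\kappa}.
\]
\end{definition}

The order is the \L ojasiewicz exponent of the system. It does not depend on $U$. It is unchanged by a smooth change of parameters, and by multiplication of $\Lambda$ by a continuous invertible matrix. An isolated zero of a polynomial system always has an order, because $\omega$ is then semialgebraic and has a Puiseux expansion.

Suppose that $\Lambda$ is $\mathcal C^\infty$ and that $\phi^*$ has corank at most one. Choose $k-1$ coordinates of $\Lambda$ with independent gradients, call them $y$, and complete them into a chart $(y,\tau)$ centered at $\phi^*$. Let $\gamma(\tau)$ be the point with coordinates $(0,\tau)$. Since $\|y\|\le\|\Lambda\|$ and $\Lambda=\Lambda(\gamma(\tau))+O(\|y\|)$, we have
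\begin{equation}
\|\Lambda\|\asymp\|y\|+\|\Lambda(\gamma(\tau))\| .
\label{eqn:curve}
\end{equation}
The order of $\phi^*$ is therefore the order of vanishing of $\Lambda\circ\gamma$ at $0$.

\subsection{From the order to the rate of convergence}
We use the following assumptions.
\begin{itemize}
\item[A1.] $\phi^*$ is the only solution in $\Phi$, lies in the interior of $\Phi$, and has order $\kappa$;
\item[A2.] the cdfs $\F_T$ and $\F_1(\cdot|\theta)$ are continuous, and $\|\F_1(\cdot|\theta)-\F_1(\cdot|\theta')\|_{L^1}\le C\|\theta-\theta'\|$ on $\Phi$;
\item[A3.] $\int\sqrt{\F_T(x)(1-\F_T(x))}\,dx<\infty$;
\item[A4.] $P_0^*=P_0(\cdot|\phi^*)$ is a probability measure, and $P_0(\cdot|\phi)\ge P_0^*/2$ for $\phi$ near $\phi^*$.
\end{itemize}
Assumption A3 is the tail condition of \citet{AM}. By an interior solution we mean one which satisfies A4, so that the positivity of $P_0$ brings no local information. Define the local model
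\[
\mathcal N_n=\Big\{(\phi,P):\ \phi\in S(\F)\cap\Phi,\ P\ll P_T,\ \int\Big(\frac{dP}{dP_T}-1\Big)^2dP_T\le\frac1n\Big\}.
\]
The next proposition is a tool. It applies the modulus of continuity method of \citet{DL} to our model, and is proved in Appendix \ref{app:rate}.

\begin{proposition}\label{prop:rate}
Under A1--A4, there are $c,C>0$ such that, for all large $n$,
\[
cn^{-1/(2\kappa)}\le\inf_{\tilde\phi}\sup_{(\phi,P)\in\mathcal N_n}\E_P\|\tilde\phi-\phi\|
\le\sup_{(\phi,P)\in\mathcal N_n}\E_P\|\hat\phi-\phi\|\le Cn^{-1/(2\kappa)},
\]
where the infimum is over all estimators. If $\Lambda$ is $\mathcal C^\infty$ and $\phi^*$ has corank at most one, the lower bound also holds for the smaller loss $\mathrm{dist}(\tilde\phi,S(\F)\cap\Phi)$.
\end{proposition}

We call $n^{-1/(2\kappa)}$ the local minimax rate. Neighbors of $P_T$ may have several decompositions. The last assertion shows that, in corank one, it is just as hard to approach any one of them.

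\section{Polynomial systems which come from a mixture}\label{sec:real}
Until the end of paragraph \ref{subsec:few}, the parametric component is
\begin{equation}
\F_1(\cdot|\theta)=\sum_{i=1}^k\theta_i\G_i,\qquad\theta_i>0,\quad\sum_{i=1}^k\theta_i=1,
\label{eqn:family}
\end{equation}
with known cdfs $\G_1,\dots,\G_k$. The odds $s_i=\lambda\theta_i/(1-\lambda)$ map the parameter space diffeomorphically onto $(0,\infty)^k$, and
\begin{equation}
\F_0(\cdot|s)=\F_T+\sum_{i=1}^ks_i(\F_T-\G_i).
\label{eqn:affine}
\end{equation}
If the functions $\F_T-\G_i$ are linearly dependent, then (\ref{eqn:affine}) is constant in one direction and no solution is isolated. We exclude this case.

By (\ref{eqn:affine}), ordinary moment constraints are affine in $s$. An isolated solution of such constraints is unique and regular. In contrast, $\Lambda_r$ is a polynomial of degree at most $r$ in $s$. The quadratic part of $\Lambda_2$ is $\int(\sum_is_i(\F_T-\G_i))^2dx$, which is positive definite. Our main theorem says that, up to equivalence, there is no other restriction.

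From now on $\G$ is any continuous cdf such that $d\G\ge c\,dx$ on some compact interval $I$ of positive length, with $c>0$.

\begin{theorem}\label{theo:real}
Let $k\ge1$ and $\ell\ge2$. Let $q=(q_2,\dots,q_\ell)^\top$ be real polynomials on $\R^k$ with $\deg q_r\le r$, the zero polynomial being allowed for $r\ge3$. Suppose that $q_2$ has a positive definite quadratic part, and that $q(s^*)=0$ for some $s^*\in(0,\infty)^k$. Then there are cdfs $\G_1,\dots,\G_k$, which differ from $\G$ by $\mathcal C^\infty$ functions supported in $I$, such that the mixture
\[
\F_T=\frac{\G+\sum_is_i^*\G_i}{1+\sum_is_i^*}
\]
has the following properties.
\begin{enumerate}
\item $\Lambda(s)=A(s)q(s)$ for all $s$, where $A$ is a lower triangular polynomial matrix with nonzero constants on its diagonal.
\item For all $s$ in a neighborhood of $\{q_2=0\}$, the function $\F_0(\cdot|s)$ is a cdf with the same mean as $\G$, and its density with respect to $\G$ lies in $[1/2,3/2]$. The densities of $\F_T$ and of the $\G_i$ obey the same bounds.
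\item If $\G$ is Gaussian, lognormal or Weibull, the ordinary moments of orders $2,\dots,k+1$ of $\F_0(\cdot|s)$ form an invertible affine function of $s$.
\end{enumerate}
In particular $S(\F_T)=\{s\in(0,\infty)^k:q(s)=0\}$, and the coranks and orders of the solutions are those of the system $q$.
\end{theorem}

The proof is in Appendix \ref{app:real}. We make the components oscillate around $\G$ so that, up to degree $\ell$, they imitate isotropic Gaussian noise. The first $\ell$ L-moments of $\F_0(\cdot|s)$ are then constant on a whole ellipsoid. A small change in the oscillations adds arbitrary polynomials to them.

\begin{remark}\label{rem:A}
These mixtures satisfy A2 and A4. They satisfy A3 whenever $\G$ does, because $\F_T=\G$ outside $I$. In that case Proposition \ref{prop:rate} applies for any compact neighborhood $\Phi$ of $s^*$ which contains no other solution.
\end{remark}

\section{Identifiability and rates of convergence}\label{sec:cons}
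\subsection{At least as many constraints as parameters}
For $\ell\ge k+1$, put
\[
N(k,\ell)=2\prod_{j=2}^k(\ell-k+j),\qquad\text{so that}\quad N(k,k+1)=(k+1)!.
\]

\begin{theorem}\label{theo:sharp}
Consider the family (\ref{eqn:family}) with $\ell\ge k+1$.
\begin{enumerate}
\item For any $\G_1,\dots,\G_k$ and $\F_T$, the orders of the isolated solutions of corank at most one add up to at most $N(k,\ell)$.
\item Some mixture given by Theorem \ref{theo:real} has exactly $N(k,\ell)$ solutions, all admissible and regular.
\item Some mixture given by Theorem \ref{theo:real} has a unique solution, of corank one and order $N(k,\ell)$. If $\G$ satisfies A3, its local minimax rate is $n^{-1/(2N(k,\ell))}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:sharp}. For $k\ge2$, the number $N(k,\ell)$ increases with $\ell$. More constraints identify more mixtures, but some of the newly identified ones are harder to estimate.

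\begin{example}[Three parameters and three constraints]
Let $k=3$, $\ell=4$, and let $\G$ be a Weibull cdf. There is a mixture with $\F_0=\G$ which is identified by the second, third and fourth L-moments, and whose local minimax rate is $n^{-1/48}$. Suppose that we are given the second, third and fourth ordinary moments of $\G$ instead. By part 3 of Theorem \ref{theo:real}, the parameter solves an invertible linear system, and the method of moments is $\sqrt n$-consistent on the same data.
\end{example}

\begin{remark}
Slow rates require a singular Jacobian, but multiple solutions do not. When $\ell=k+1$, the $(k+1)!$ regular solutions survive small changes of $m$ and uniformly small relative changes of the densities of $\F_T$ and the $\G_i$, by the implicit function theorem. They stay admissible by part 2 of Theorem \ref{theo:real}. Uniqueness thus fails on an open set of models.
\end{remark}

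\subsection{An arbitrary number of constraints}\label{subsec:few}
We now allow fewer constraints than parameters, and any corank.

\begin{theorem}\label{theo:few}
Consider the family (\ref{eqn:family}).
\begin{enumerate}
\item If $\ell-1<k$, every isolated solution has order at least $2$.
\item If $\ell=2$, the solution set is a point or the intersection of an ellipsoid with $(0,\infty)^k$. For every $k$, some mixture given by Theorem \ref{theo:real} has a unique solution, of order $2$.
\item If $\ell\ge3$, every nonempty real algebraic set is homeomorphic to $S(\F_T)$ for some $k$ and some mixture given by Theorem \ref{theo:real}.
\item If $\ell\ge4$ and $k\ge2$, every isolated solution has order at most $((4\ell-1)^{k-1}+1)/2$. Some mixture given by Theorem \ref{theo:real} has a unique solution, of order at least $4\lfloor\ell/2\rfloor^{k-1}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:few}. Having as many constraints as parameters is therefore not necessary for a given mixture to be identifiable. Under A1--A4, it is necessary for a local minimax rate faster than $n^{-1/4}$. With the three usual constraints ($\ell=4$), the worst order lies between $2^{k+1}$ and $15^{k-1}$.

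\subsection{A Gaussian component with unknown scale}
The components above depend on the system to be realized. In a curved family, unbounded orders can occur although only $\F_0$ is chosen. We take the parametric component of \citet{Song}.

\begin{theorem}\label{theo:gauss}
Let $\F_1(\cdot|\sigma)$ be the centered Gaussian cdf with scale $\sigma$, let $\G$ be the standard Laplace cdf, and let $\ell=3$. Fix $\lambda^\circ\in(0,1)$ and $\sigma^*>0$, with at most one value of $\sigma^*$ excluded. For every integer $\kappa\ge1$ and every $\varepsilon>0$, there are a proportion $\lambda^*$ and a probability measure $P_0^*$ with
\[
|\lambda^*-\lambda^\circ|\le\varepsilon,\qquad|dP_0^*/d\G-1|\le\varepsilon,
\]
such that $(\lambda^*,\sigma^*)$ is an isolated solution of order $\kappa$ and corank at most one for $P_T=\lambda^*P_1(\cdot|\sigma^*)+(1-\lambda^*)P_0^*$. If $\Phi$ is a small enough neighborhood of this solution, the local minimax rate is $n^{-1/(2\kappa)}$.
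\end{theorem}

The proof, in Appendix \ref{app:gauss}, perturbs a symmetric mixture, at which the third L-moment carries no information.

\subsection{The cost of computation}
Under moment constraints, solving the equations for the family (\ref{eqn:family}) is a linear program. An explicit version of our construction shows that L-moments differ here too, see Appendix \ref{app:np}.

\begin{proposition}\label{prop:np}
Let $\ell=3$. The input consists of $k$, a vector $m\in\mathbb Q^2$, and piecewise linear cdfs $\F_T,\G_1,\dots,\G_k$ on $[0,1]$ with rational knots and values. It is NP-hard to decide whether a solution exists for the family (\ref{eqn:family}), even on inputs for which all solutions are admissible.
\end{proposition}

\subsection{Conclusions}
The uniqueness assumption of \citet{AM} cannot be replaced by a count of equations. His rank assumption cannot be replaced by identifiability, whatever the estimator. Without it, his $\chi^2$ estimator still attains the local minimax rate under A1--A4, but this rate can be factorially slow. These are worst-case statements: the components in Theorem \ref{theo:real} are oscillating perturbations of $\G$, and we do not quantify the constants in the rates. When the corank exceeds one, we have only the bounds of Theorem \ref{theo:few} and not the exact worst order.

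\section{Appendix: Proofs}
\subsection{Proof of Proposition \ref{prop:rate}}\label{app:rate}
\begin{proof}
\emph{Upper bound.} For $\phi\in\Phi$ and any cdf $\F$, the function $\F_0(\cdot|\phi,\F)$ takes its values in a fixed bounded interval, on which $K$ and $KK^\top$ are Lipschitz. Hence $\Lambda$ and $\Omega$ are Lipschitz in $(\phi,\F)$, for the $L^1$ distance between cdfs. In particular $\kappa\ge1$. By A1 and compactness,
\begin{equation}
\|\phi-\phi^*\|\le C\|\Lambda(\phi)\|^{1/\kappa}\qquad\text{on }\Phi.
\label{eqn:loj}
\end{equation}
The function $\F_0(\cdot|\phi)$ is continuous and takes every value in $(0,1)$. So $\Omega(\phi)$ is positive definite, uniformly on $\Phi$.

Put $Y=\|\F_n-\F_T\|_{L^1}$. If $Y$ is below a suitable constant, the eigenvalues of $\Omega(\phi,\F_n)$ are bounded away from $0$ and $\infty$ on $\Phi$. Then $\|\Lambda(\hat\phi,\F_n)\|\le C\|\Lambda(\phi^*,\F_n)\|\le CY$, whence $\|\Lambda(\hat\phi)\|\le CY$ and $\|\hat\phi-\phi^*\|\le CY^{1/\kappa}$. The last inequality also holds for larger $Y$, because $\Phi$ is bounded.

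Let $J$ be the integral in A3, and let $(\phi,P)\in\mathcal N_n$. The Cauchy--Schwarz and Minkowski inequalities give
\[
\E_PY\le(1+1/n)^{n/2}(\E_{P_T}Y^2)^{1/2}\le J\sqrt{e/n}.
\]
By Jensen's inequality, $\E_P\|\hat\phi-\phi^*\|\le Cn^{-1/(2\kappa)}$. Cauchy--Schwarz also gives $|\F-\F_T|\le\sqrt{\F_T(1-\F_T)/n}$. Since $\Lambda(\phi,\F)=0$, we get $\|\Lambda(\phi)\|\le Cn^{-1/2}$, and (\ref{eqn:loj}) yields $\|\phi-\phi^*\|\le Cn^{-1/(2\kappa)}$. The upper bound follows.

\emph{Lower bound.} Let $b(u)=u(1-u)K'(u)$ and $\F_a=\F_T+a^\top b(\F_0^*)$ for $a\in\R^{\ell-1}$. Since $\F_0^*$ is continuous, $dP_a=dP_T+a^\top b'(\F_0^*)dP_0^*$. Moreover $P_0^*\le P_T/(1-\lambda^*)$. For small $a$, the measure $P_a$ is thus a probability with $|dP_a/dP_T-1|\le C\|a\|$. By A4, $\F_0(\cdot|\phi,\F_a)$ is a cdf for $(\phi,a)$ near $(\phi^*,0)$.

The map $\Lambda(\phi,\F_a)$ is a polynomial in $a$ whose coefficients are continuous in $\phi$. As $(\phi,a)\to(\phi^*,0)$,
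\begin{equation}
\Lambda(\phi,\F_a)=\Lambda(\phi)+Da+o(\|a\|),\qquad
D=\frac1{1-\lambda^*}\int\F_0^*(1-\F_0^*)\,K'(\F_0^*)K'(\F_0^*)^\top dx.
\label{eqn:exp}
\end{equation}
The matrix $D$ is positive definite. The implicit function theorem gives a continuous $a(\phi)$ with $a(\phi^*)=0$ and $\Lambda(\phi,\F_{a(\phi)})=0$. By (\ref{eqn:exp}), $\|a(\phi)\|\le C\|\Lambda(\phi)\|$.

Let $\phi_n$ attain $\omega(c_1n^{-1/2})$ and put $a_n=a(\phi_n)$. For small $c_1$ and large $n$, both $(\phi^*,P_T)$ and $(\phi_n,P_{a_n})$ belong to $\mathcal N_n$. The total variation distance between the laws of the two samples is at most $\frac12\sqrt{e-1}<\frac23$. The two risks of any estimator therefore add up to at least $\|\phi_n-\phi^*\|/3\ge cn^{-1/(2\kappa)}$.

For the last assertion, take instead $\phi_n=\gamma(\tau_n)$ with $\tau_n=c_2n^{-1/(2\kappa)}$ and $c_2$ small. Then $\|\Lambda(\phi_n)\|\asymp\tau_n^\kappa$. It suffices to show that every solution for $\F_{a_n}$ is at distance at least $c\tau_n$ from $\phi^*$. Otherwise, along a subsequence, there are solutions $\phi_n'=\phi^*+o(\tau_n)$. Applying (\ref{eqn:exp}) at $\phi_n$ and $\phi_n'$ gives
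\[
\Lambda(\phi_n')=\Lambda(\phi_n)+o(\tau_n^\kappa).
\]
The coordinates $y$ vanish at $\phi_n$, so they are $o(\tau_n^\kappa)$ at $\phi_n'$. The coordinate $\tau$ of $\phi_n'$ is $o(\tau_n)$. By (\ref{eqn:curve}), $\Lambda(\phi_n')=o(\tau_n^\kappa)$, which contradicts the last display.
\end{proof}

\subsection{Proof of Theorem \ref{theo:real}}\label{app:real}
Let $Z$ be a standard Gaussian vector in $\R^k$. The following lemma replaces averages by rapid oscillations, an idea borrowed from convex integration \citep{Gromov}. We will need its uniform bound on the derivative.

\begin{lemma}\label{lem:osc}
Let $\Psi:I\times\R^k\to\R^p$ be continuous. Suppose that its coordinates are linearly independent, and are polynomials in $z$ of degree at most $\ell$ with $\Psi(x,0)=0$. Put $M^0=\int_I\E\Psi(x,Z)dx$. There are a neighborhood $\mathcal V$ of $M^0$ and a constant $C_0$ such that every $M\in\mathcal V$ can be written as
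\[
M=\int_I\Psi(x,h(x))dx,
\]
where $h:\R\to\R^k$ is $\mathcal C^\infty$, is supported in $I$, and satisfies $\|h'\|_\infty\le C_0$.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_J$ and $\pi_1,\dots,\pi_J>0$ be the nodes and weights of the product Gauss--Hermite rule with $\ell+1$ nodes on each axis. This rule gives the exact Gaussian expectation of every polynomial of degree at most $\ell$. Moreover, such a polynomial is constant if it is constant on the nodes. Define
\[
b_j(x)=\Psi(x,z_j)-\frac1J\sum_{i=1}^J\Psi(x,z_i),\qquad B=\int_I\sum_jb_j(x)b_j(x)^\top dx.
\]
If $v^\top Bv=0$, then for each $x$ the polynomial $v^\top\Psi(x,\cdot)$ is constant on the nodes. It is then constant, and hence zero. So $v=0$, and $B$ is invertible.

Put $\pi_j(x,v)=\pi_j+b_j(x)^\top v$. Since $\sum_jb_j=0$, these weights add up to one and
\begin{equation}
\int_I\sum_j\pi_j(x,v)\Psi(x,z_j)dx=M^0+Bv.
\label{eqn:relaxed}
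\end{equation}
Fix $\rho>0$ such that $\pi_j(x,v)\ge\pi_j/2$ whenever $\|v\|\le\rho$.

For an integer $L\ge3$, let $\chi_L$ be a smooth function with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/L,1-1/L]$. Divide $I$ into $L$ equal cells. Divide the cell with left endpoint $x$ into $J$ consecutive intervals of relative lengths $\pi_j(x,v)$. On the $j$-th of them, let $h_v$ be $z_j$ times $\chi_L$ rescaled to that interval.

The vector $M(v)=\int_I\Psi(x,h_v(x))dx$ is continuous in $v$. By uniform continuity, it converges to (\ref{eqn:relaxed}) as $L\to\infty$, uniformly for $\|v\|\le\rho$. Fix $L$ so that the error $E(v)=M(v)-M^0-Bv$ satisfies $\|B^{-1}E(v)\|\le\rho/2$. The lengths of the intervals are now bounded below, so $\|h_v'\|_\infty\le C_0$ for all $\|v\|\le\rho$.

If $\|B^{-1}(M-M^0)\|\le\rho/2$, the map $v\mapsto B^{-1}(M-M^0-E(v))$ sends the ball of radius $\rho$ into itself. Brouwer's theorem gives a fixed point, at which $M(v)=M$.
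\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:real}]
Completing the square, we find an affine bijection $T$ of $\R^k$ such that
\[
q_2(s)=\|t\|^2-\|t^*\|^2,\qquad\text{where }t=T(s),\quad t^*=T(s^*).
\]

\emph{Step 1: the target polynomials.} For $\delta>0$ and $1\le r\le\ell$, put
\[
R_r(t)=\int_I\Big[\E\big(\G(x)+\delta t^\top Z\big)^r-\G(x)^r\Big]dx.
\]
This is a polynomial in $\|t\|^2$, with $R_1=0$ and $R_2=\delta^2|I|\,\|t\|^2$. Hence $R_r(t)-R_r(t^*)$ is a polynomial multiple of $q_2(s)$. Define
\begin{equation}
W_r(t)=R_r(t)-R_r(t^*)+\begin{cases}0,&r=1,2,\\ \delta^{\ell+1}q_r(T^{-1}t),&r\ge3.\end{cases}
\label{eqn:W}
\end{equation}
The polynomial $W_r$ has degree at most $r$ and vanishes at $t^*$. With multi-indices $\beta$ and $c_{r,\beta}=r!/(\beta!(r-|\beta|)!)$, we can thus define numbers $M^\delta_{r,\beta}$ by
\begin{equation}
W_r(t)=\sum_{1\le|\beta|\le r}c_{r,\beta}\,\delta^{|\beta|}M^\delta_{r,\beta}\,(t-t^*)^\beta .
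\label{eqn:Mdelta}
\end{equation}
On the other hand, the multinomial formula gives
\[
R_r(t)=\sum_{1\le|\beta|\le r}c_{r,\beta}\,\delta^{|\beta|}M^0_{r,\beta}\,t^\beta,\qquad
M^0_{r,\beta}=\E[Z^\beta]\int_I\G(x)^{r-|\beta|}dx .
\]
When this sum is expanded around $t^*$, the terms of higher degree contribute $O(\delta^{|\beta|+1})$ to the coefficient of $(t-t^*)^\beta$. So does the last term of (\ref{eqn:W}), because $|\beta|\le\ell$. Therefore $M^\delta=M^0+O(\delta)$.

\emph{Step 2: the components.} Apply Lemma \ref{lem:osc} to the functions $\G(x)^{r-|\beta|}z^\beta$, $1\le|\beta|\le r\le\ell$. They are distinct monomials in $(\G(x),z)$, and $\G(I)$ is an interval of positive length, so they are linearly independent. For every small $\delta$, we obtain a function $h$ such that
\[
\int_I\G^{r-|\beta|}h^\beta dx=M^\delta_{r,\beta}\quad\text{for all }r,\beta,\qquad\|h'\|_\infty\le C_0,
\]
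where $C_0$ does not depend on $\delta$. Put $H_t=\G+\delta(t-t^*)^\top h$. By (\ref{eqn:Mdelta}),
\begin{equation}
\int(H_t^r-\G^r)dx=W_r(t),\qquad1\le r\le\ell,\quad t\in\R^k.
\label{eqn:powers}
\end{equation}
Let $e_1,\dots,e_k$ be the canonical basis. Fix an open ball, centered at $0$, which contains $t^*$, $T(0)$ and all the $T(-e_i)$. Since $d\G\ge c\,dx$ on $I$, we can fix $\delta$ so small that $H_t$ is a cdf with $1/2\le dH_t/d\G\le3/2$ for every $t$ in this ball. Set
\[
\F_T=H_{T(0)},\qquad\G_i=H_{T(-e_i)}.
\]
As $s\mapsto H_{T(s)}$ is affine, (\ref{eqn:affine}) gives $\F_0(\cdot|s)=H_{T(s)}$. In particular $\F_0(\cdot|s^*)=\G$, so $\F_T$ is the announced mixture.

\emph{Step 3: the three properties.} Write $K_r(u)=\sum_{j=1}^ra_{rj}u^j$, where $a_{rr}\ne0$. By (\ref{eqn:powers}), $\Lambda_r=\sum_ja_{rj}W_j$. Here $W_1=0$ and $W_2=\delta^2|I|q_2$. For $j\ge3$, $W_j$ is $\delta^{\ell+1}q_j$ plus a multiple of $q_2$. This proves part 1. It also shows that the $\F_T-\G_i$ are linearly independent, since $\Lambda_2$ has a definite quadratic part.

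The set $\{q_2=0\}$ corresponds to $\|t\|=\|t^*\|$, which lies in our ball. The mean of $H_t$ is that of $\G$, because $W_1=0$. This proves part 2.

For part 3, add the functions $x^jz_i$, $1\le i,j\le k$, to the list in Step 2. Linear independence is preserved. Indeed, an identity on $I$ between a polynomial in $\G(x)$ and a polynomial in $x$ without constant term extends to all large $x$ by analyticity. Since $\G$ is bounded, both polynomials vanish. The new coordinates of $M^0$ are zero. We may therefore also require that $\int x^jh_i\,dx$ equal $\delta$ if $i=j$ and $0$ otherwise. Integration by parts then gives
\[
\int x^{j+1}d(H_t-\G)=-(j+1)\,\delta^2(t_j-t_j^*),\qquad1\le j\le k.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{theo:sharp}}\label{app:sharp}
We use B\'ezout's inequality in the following form \citep[Section 12.3]{Fulton}. For $k$ polynomials on $\mathbb C^k$, the multiplicities of the isolated common zeros add up to at most the product of the degrees. The multiplicity is the codimension of the ideal that the polynomials generate in the local ring. The reduction to $k$ equations below is a standard device, and the chain of equations in part 3 adapts a classical example, see \citet[Example 1]{Kollar}.

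\begin{proof}
Put $d_j=\ell-k+j$ for $2\le j\le k$. These are consecutive integers from $d_2\ge3$ to $d_k=\ell$.

\emph{Part 1.} Let $V$ be the zero set of $\Lambda$ in $\mathbb C^k$. At an isolated real solution of corank at most one, take $\tau$ affine in the chart $(y,\tau)$ of (\ref{eqn:curve}). The chart is then holomorphic, and $\Lambda\circ\gamma$ is analytic and vanishes to a finite order $\kappa$. The local ideal generated by $\Lambda$ is $(y,\tau^\kappa)$. So the solution is isolated in $V$, and this ideal has codimension $\kappa$.

Let $f_1=\Lambda_2$. For $j=k,k-1,\dots,2$, we choose
\[
f_j=\Lambda_{d_j}+\sum_{2\le r<d_j}c_{jr}\Lambda_r .
\]
Put $X_j=\{f_1=f_{j+1}=\dots=f_k=0\}$. We claim that the constants can be chosen so that, for each $j\ge1$, the irreducible components of $X_j$ not contained in $V$ have dimension at most $j-1$. This is true for $X_k=\{\Lambda_2=0\}$. Assume it for some $j\ge2$, and let $W$ be such a component. The polynomials $\Lambda_2,\dots,\Lambda_{d_j}$ cannot all vanish on $W$. Otherwise the equations $f_{j+1}=\dots=f_k=0$ would successively force the remaining $\Lambda_r$ to vanish on $W$. A generic choice of $f_j$ thus vanishes identically on none of these finitely many components. This proves the claim for $j-1$.

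It follows that $X_1$ is the union of $V$ and a finite set. Our solutions are therefore isolated zeros of $f_1,\dots,f_k$. The multiplicity of each is at least its order, because the $f_j$ lie in the ideal generated by $\Lambda$. B\'ezout's inequality bounds the sum of the orders by $2d_2\cdots d_k=N(k,\ell)$.

\emph{Part 2.} Write $x=s-s^*$. Here and below, the polynomials $q_r$ which are not specified are zero. Take
\[
q_2=(x_1-1)^2+x_2^2+\dots+x_k^2-1,\qquad
q_{d_j}=\prod_{i=0}^{d_j-1}\Big(x_j-\frac{i}{k\ell}\Big),\quad2\le j\le k.
\]
Each of the $d_2\cdots d_k$ possible values of $(x_2,\dots,x_k)$ has norm less than one, and gives two distinct nonnegative values of $x_1$. All these zeros have $s\in(0,\infty)^k$, and $x=0$ is one of them. At each zero the Jacobian is triangular with a nonzero diagonal. Apply Theorem \ref{theo:real}.

\emph{Part 3.} For $k=1$, take $q_2=x_1^2$. For $k\ge2$, put $x_{k+1}=0$ and take
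\[
q_2=\|x\|^2-x_2,\qquad q_{d_j}=x_{j+1}-x_j^{d_j},\quad2\le j\le k.
\]
A real zero satisfies $x_k=\dots=x_2=0$, and then $x=0$. The Jacobian at $0$ has rank $k-1$. On the curve defined by the first $k-1$ equations, with $\tau=x_1$, we have $x_2\sim\tau^2$ and $q_\ell=-x_2^{d_2\cdots d_k}$. By (\ref{eqn:curve}), the order is $N(k,\ell)$. Apply Theorem \ref{theo:real} and Remark \ref{rem:A}.
\end{proof}

\subsection{Proof of Theorem \ref{theo:few}}\label{app:few}
\begin{proof}
\emph{Parts 1 and 2.} If $\ell-1<k$, the Jacobian at a solution $s^*$ has a nonzero vector $v$ in its kernel. Then $\Lambda(s^*+\tau v)=O(\tau^2)$, so the order is at least $2$. For $\ell=2$, the description of the solution set follows from the definiteness of the quadratic part of $\Lambda_2$. The example is $q_2=\|s-s^*\|^2$.

\emph{Part 3.} We pass from a quartic to a cubic on a sphere, as in \citet{Nesterov}. Let $V$ be a nonempty real algebraic set. After adding a coordinate for each monomial up to the degree of its equations, we may assume that $V\subset\R^p$ is defined by $J\ge1$ equations of degree at most two. Homogenize them into quadratic forms $Q_j$ in $x=(x_0,\dots,x_p)$, scaled so that $|Q_j(x)|\le\|x\|^2$. Each of $\|x\|^2\pm Q_j$ is a sum of squares of linear forms. Their product $\|x\|^4-Q_j^2$ is thus a sum of squares of quadratic forms. Averaging over $j$, we find a vector $b$ of quadratic forms such that
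\[
\|b(x)\|^2=\|x\|^4-\frac1J\sum_jQ_j(x)^2.
\]
With $y$ of the same dimension as $b$, put
\[
q_2=\|x\|^2+\|y\|^2-3,\qquad q_3=2-y^\top b(x).
\]
On $\{q_2=0\}$ we have
\[
y^\top b(x)\le\|y\|\,\|b(x)\|\le\|y\|(3-\|y\|^2)\le2.
\]
Equality holds throughout if and only if $\|x\|^2=2$, all $Q_j(x)$ vanish, and $y=b(x)/2$. Let $s_1=x_0$, and let the other coordinates of $s$ be the other coordinates of $(x,y)$ increased by $2$. The zeros of $q$ in $(0,\infty)^k$ are exactly those with $x_0>0$. The map $(x,y)\mapsto(x_1,\dots,x_p)/x_0$ is a homeomorphism from this set onto $V$. Apply Theorem \ref{theo:real}, with any of these zeros as $s^*$.

\emph{Part 4.} Let $d=\lfloor\ell/2\rfloor$, $x=s-s^*$ and $x_{k+1}=0$. Take
\[
q_2=\|x\|^2-x_2,\qquad q_\ell=\sum_{j=2}^k(x_{j+1}-x_j^d)^2.
\]
The only real zero is $x=0$. Consider the curve through $0$ on which $q_2=0$ and $x_{j+1}=x_j^d$ for $2\le j<k$. Along it, $q_\ell\sim x_1^{4d^{k-1}}$. So the order is at least $4d^{k-1}$.

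For the upper bound we use the theorem of \citet{Gw}: a real polynomial $f$ of degree $D$ in $p$ variables, with an isolated zero at $0$, satisfies $|f(y)|\ge c\|y\|^{(D-1)^p+1}$ near $0$. Let $s^*$ be an isolated solution. If $\{\Lambda_2=0\}$ is a point, the order is at most $2$. Otherwise, in suitable affine coordinates, this set is the unit sphere and $s^*=\psi(0)$, where
\[
\psi(y)=\frac{(2y,\|y\|^2-1)}{1+\|y\|^2},\qquad y\in\R^{k-1}.
\]
The polynomial $(1+\|y\|^2)^{2\ell}\|\Lambda(\psi(y))\|^2$ has degree at most $4\ell$ and an isolated zero at $0$. With $a=((4\ell-1)^{k-1}+1)/2$, we get $\|\Lambda(s')\|\ge c\|s'-s^*\|^a$ for $s'$ on the sphere near $s^*$. For any $s$ near $s^*$, its radial projection $s'$ satisfies $\|s-s'\|\le C|\Lambda_2(s)|$. Hence $\|\Lambda(s')\|\le C\|\Lambda(s)\|$, and $\|s-s^*\|\le C\|\Lambda(s)\|^{1/a}$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:gauss}}\label{app:gauss}
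\begin{proof}
Write $\Gamma_\sigma=\F_1(\cdot|\sigma)$, $s=\lambda/(1-\lambda)$ and $s^\circ=\lambda^\circ/(1-\lambda^\circ)$. For $a\in\R^{\kappa+1}$, put
\[
\F_a=\frac{\G+s^\circ\Gamma_{\sigma^*}}{1+s^\circ}+\sum_{j=0}^\kappa a_j\chi_j,
\]
where the smooth compactly supported functions $\chi_j$ will be chosen below. The map $\Lambda(s,\sigma,\F_a)$ is $\mathcal C^\infty$ in $(s,\sigma,a)$ and vanishes at $(s^\circ,\sigma^*,0)$. At that point,
\[
\partial_s\Lambda_2=\frac1{1+s^\circ}\int(2\G-1)(\G-\Gamma_{\sigma^*})dx.
\]
The integral is strictly increasing in $\sigma^*$, because $2\G(x)-1$ and $-\partial_\sigma\Gamma_\sigma(x)$ both have the sign of $x$. We exclude the value of $\sigma^*$ at which it vanishes. The equation $\Lambda_2=0$ then defines locally a smooth function $s(\sigma,a)$. Put
\[
f(\sigma,a)=\Lambda_3(s(\sigma,a),\sigma,\F_a).
\]
When $a=0$, all the distributions are symmetric. Since $K_3(1-u)=-K_3(u)$, the function $\Lambda_3$ then vanishes for all $(s,\sigma)$. Consequently $f(\sigma,0)=0$ and
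\begin{equation}
\partial_{a_j}f(\sigma,0)=(1+s(\sigma,0))\int K_3'(H_\sigma(x))\chi_j(x)dx,
\label{eqn:lin}
\end{equation}
where
\[
H_\sigma=w(\sigma)\G+E_\sigma,\qquad w(\sigma)=\frac{1+s(\sigma,0)}{1+s^\circ},\qquad
E_\sigma=w(\sigma)s^\circ\Gamma_{\sigma^*}-s(\sigma,0)\Gamma_\sigma .
\]
These three functions do not depend on the $\chi_j$.

We claim that the functions $u_j=\partial_\sigma^jK_3'(H_\sigma)|_{\sigma=\sigma^*}$, $j\ge0$, are linearly independent. As $x\to-\infty$, we have $\partial_\sigma^j\Gamma_\sigma(x)\sim(x^2/\sigma^3)^j\Gamma_\sigma(x)$. Since $K_3'(u)=1-6u+6u^2$, this gives, for $j\ge1$,
\[
u_j(x)=p_j(\G(x))+6s^\circ\big(x^2/\sigma^{*3}\big)^j\,\Gamma_{\sigma^*}(x)\,(1+o(1)),
\]
where $p_j$ is a polynomial. Also $u_0=K_3'(\G)\not\equiv0$. A linear relation with largest index $j\ge1$ would make a polynomial in $\G(x)=e^x/2$ equivalent to a nonzero multiple of $x^{2j}\Gamma_{\sigma^*}(x)$. This is impossible, since the latter function is positive and decays faster than every power of $e^x$. The claim follows.

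We can therefore choose the $\chi_j$ so that the matrix $(\int u_i\chi_j)_{0\le i,j\le\kappa}$ is invertible. By (\ref{eqn:lin}) and Leibniz's rule, the map
\[
a\mapsto\big(\partial_\sigma^if(\sigma^*,a)\big)_{0\le i\le\kappa}
\]
has an invertible derivative at $0$, where it vanishes. So it takes the value $(0,\dots,0,\eta)$, with $\eta\ne0$, at arbitrarily small $a$.

For such an $a$, take $\F_T=\F_a$ and $s^*=s(\sigma^*,a)$. By (\ref{eqn:curve}), $(s^*,\sigma^*)$ is an isolated solution of order $\kappa$ and corank at most one. Gaussian densities are bounded multiples of the Laplace density, and the ratio is continuous in $\sigma$ for the uniform norm. Hence $d\F_0(\cdot|s,\sigma,\F_a)/d\G$ tends uniformly to one as $(s,\sigma,a)\to(s^\circ,\sigma^*,0)$. This gives the two announced bounds and A4. Assumptions A2 and A3 clearly hold, and Proposition \ref{prop:rate} applies.
\end{proof}

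\subsection{Proof of Proposition \ref{prop:np}}\label{app:np}
\begin{proof}
We start from the cubic form of \citet{Nesterov}. Take a graph with $p$ vertices, edge set $E\ne\emptyset$ and clique number $w$. For $t=((x_i)_{i\le p},(y_{ij})_{ij\in E})\in\R^k$, put $Q(t)=\sum_{ij\in E}x_ix_jy_{ij}$. By \citet{MS}, the maximum of $\sum_{ij\in E}u_iu_j$ on the simplex is $(1-1/w)/2$. Optimizing first over the direction of $y$, we find $\max_{\|t\|=1}Q(t)^2=\frac2{27}(1-1/w)$. Given $w_0\ge2$, choose a rational $g$ of polynomial size with
\[
\tfrac2{27}\big(1-\tfrac1{w_0-1}\big)<g^2<\tfrac2{27}\big(1-\tfrac1{w_0}\big).
\]
As $Q$ is odd and the sphere is connected, the system $\|t\|=1$, $Q(t)=g$ is solvable if and only if $w\ge w_0$. Deciding this inequality is NP-hard.

For each edge, list the four vectors which have entries $\pm1$ with product $1$ at $x_i,x_j,y_{ij}$, and zeros elsewhere. Complete the list with opposite pairs of basis vectors, so as to obtain $z_1,\dots,z_J$ with
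\[
\sum_j(t^\top z_j)^2=4p\|t\|^2,\qquad\sum_j(t^\top z_j)^3=24\,Q(t).
\]
Let $\chi$ consist of five adjacent symmetric tents of equal width on $[0,1]$, with heights $1,-4,6,-4,1$. It is symmetric and orthogonal to quadratic polynomials, and $\int\chi^3>0$. Divide $[0,1]$ into $2J$ equal cells. On the successive cells, let $h$ be the rescaled $\chi$ times $z_1,\dots,z_J,z_J,\dots,z_1$. Put $H_t(x)=x+\delta t^\top h(x)$ with $\delta=1/(2000J)$. This is a cdf on $[0,1]$ whenever $\|t\|_\infty\le3$.

Expand $K_2(H_t)$ and $K_3(H_t)$ around $x$. The linear terms integrate to zero by orthogonality, and the quadratic term of $K_3$ does so by symmetry. Thus
\[
\int K_2(H_t)dx=-\tfrac16+A\|t\|^2,\qquad\int K_3(H_t)dx=BQ(t),
\]
with positive rationals $A,B$ computable in polynomial time. Let $v=(-2,\dots,-2)$, $\F_T=H_v$, $\G_i=H_{v-e_i}$ and $m=(A-\frac16,Bg)$. Then $\F_0(\cdot|s)=H_{v+s}$, and the constraints read $\|v+s\|=1$ and $Q(v+s)=g$. Every real solution lies in $(0,\infty)^k$ and is admissible. This completes the reduction.
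\end{proof}

\begin{thebibliography}{99}
\bibitem[Al Mohamad(2016)]{AM} D. Al Mohamad. Semiparametric two-component mixture models under L-moments constraints. arXiv:1606.08535, 2016.
\bibitem[Al Mohamad and Boumahdaf(2016)]{AMB} D. Al Mohamad and A. Boumahdaf. Semiparametric two-component mixture models when one component is defined through linear constraints. arXiv:1603.05694, 2016.
\bibitem[Bordes et~al.(2006)]{Bordes} L. Bordes, C. Delmas and P. Vandekerkhove. Semiparametric estimation of a two-component mixture model where one component is known. \emph{Scand. J. Statist.}, 33:733--752, 2006.
\bibitem[Broniatowski and Decurninge(2016)]{BD} M. Broniatowski and A. Decurninge. Estimation for models defined by conditions on their L-moments. \emph{IEEE Trans. Inform. Theory}, 62, 2016. arXiv:1409.5928.
\bibitem[Donoho and Liu(1991)]{DL} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19:633--667, 1991.
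\bibitem[Dovonon and Hall(2018)]{DH} P. Dovonon and A. R. Hall. The asymptotic properties of GMM and indirect inference under second-order identification. \emph{J. Econometrics}, 205:76--111, 2018.
\bibitem[Fulton(1984)]{Fulton} W. Fulton. \emph{Intersection Theory}. Springer, 1984.
\bibitem[Gromov(1986)]{Gromov} M. Gromov. \emph{Partial Differential Relations}. Springer, 1986.
\bibitem[Gwo\'zdziewicz(1999)]{Gw} J. Gwo\'zdziewicz. The \L ojasiewicz exponent of an analytic function at an isolated zero. \emph{Comment. Math. Helv.}, 74:364--375, 1999.
\bibitem[Heinrich and Kahn(2018)]{HK} P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46:2844--2870, 2018.
\bibitem[Ho and Nguyen(2016)]{HoNguyen} N. Ho and X. Nguyen. Singularity structures and impacts on parameter estimation in finite mixtures of distributions. arXiv:1609.02655, 2016.
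\bibitem[Hosking(1990)]{Hosking} J. R. M. Hosking. L-moments: analysis and estimation of distributions using linear combinations of order statistics. \emph{J. Roy. Statist. Soc. B}, 52:105--124, 1990.
\bibitem[Koll\'ar(1999)]{Kollar} J. Koll\'ar. An effective \L ojasiewicz inequality for real polynomials. arXiv:math/9904161, 1999.
\bibitem[Kruiniger(2023)]{Kruiniger} H. Kruiniger. Large sample properties of GMM estimators under second-order identification. arXiv:2307.13475, 2023.
\bibitem[Motzkin and Straus(1965)]{MS} T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17:533--540, 1965.
\bibitem[Nesterov(2003)]{Nesterov} Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71, 2003.
\bibitem[Patra and Sen(2016)]{PatraSen} R. K. Patra and B. Sen. Estimation of a two-component mixture model with applications to multiple testing. \emph{J. Roy. Statist. Soc. B}, 78:869--893, 2016.
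\bibitem[Rotnitzky et~al.(2000)]{Rotnitzky} A. Rotnitzky, D. R. Cox, M. Bottai and J. Robins. Likelihood-based inference with singular information matrix. \emph{Bernoulli}, 6:243--284, 2000.
\bibitem[Song et~al.(2010)]{Song} S. Song, D. L. Nicolae and J. Song. Estimating the mixing proportion in a semiparametric mixture model. \emph{Comput. Statist. Data Anal.}, 54:2276--2283, 2010.
\bibitem[Yang and Wu(2026)]{YangWu} K. Yang and Y. Wu. Exact global minimax risk near nonidentification. arXiv:2610.32546, 2026.
\end{thebibliography}
\end{document}
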